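\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\DA}{\textsc{DA}}
\newcommand{\len}{\operatorname{len}}

\title{Half Paths Suffice for Optimal Pure Strategy Edge Blocking\\
on Attack Graphs with Small Tree Widths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an Active Directory attack graph, an attacker moves from an entry vertex
toward Domain Admin along edges that may fail. A defender removes at most $b$
blockable edges to minimize the attacker's best success rate. For graphs with
$n$ vertices and $m$ edges, Guo et al.\ computed an optimal pure strategy in
time $O(H^{2w^2}b^2w^2n)$, given a tree decomposition of width $w$ and assuming
that path success rates take at most $H$ values. Kolman's technique for
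length-bounded cuts lowers the exponential term to about $H^w$.

We show that it is enough to keep track of \emph{halves} of attack paths.
Suppose that there are $k$ distinct failure rates and that the attacker's best
responses have at most $l$ edges. Cycles are allowed. We find an optimal pure
strategy with $O(Hh^{w+1}(w^2n+m))$ arithmetic operations, where
$h=\binom{\lfloor l/2\rfloor+k}{k}+\binom{\lceil l/2\rceil-1+k}{k}+1$.
For fixed $l$, this base has order $k^{\lfloor l/2\rfloor}$, whereas $H$ can
have order $k^l$. Under the Strong Exponential Time Hypothesis (SETH), for every
fixed $l\ge4$, the base is optimal up to a factor $1+o(1)$ as $k\to\infty$.

We also determine the optimal base under SETH in terms of $H\ge4$ alone, when
the bound $H$ applies to all simple paths. It is $H-1$ for general graphs and
$\lfloor H/2\rfloor+1$ for acyclic graphs.
\end{abstract}

\section{Introduction}

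Active Directory (AD) stores the access relations among the accounts, computers
and groups of a Windows network. These relations form a directed attack graph.
An attacker who has compromised one account can follow its edges in the hope of
reaching Domain Admin (\DA). An administrator can revoke some of the accesses,
but only a limited number of them.

Guo, Ward, Neumann, Neumann and Nguyen~\cite{Guo23} modelled this situation as a
Stackelberg game. The defender blocks at most $b$ edges, and the attacker then
takes the surviving path that is most likely to succeed. The defender's problem
is NP-hard, so they made use of two features of AD graphs: the graphs resemble
trees, and the paths that an attacker would use are short. Their dynamic program
\textsc{TDCycle} finds an optimal pure strategy in time $O(H^{2w^2}b^2w^2n)$
\cite[Theorem~2]{Guo23}. Here $w$ is the tree width and $H$ bounds the number of
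path success rates. With $k$ edge types and attack paths of at most $l$ edges,
$H$ can be as large as $\binom{l+k}{k}+1$.

\textsc{TDCycle} stores a distance for every \emph{pair} of vertices in a bag.
For the closely related length-bounded cut problem, Kolman~\cite{Kolman18}
showed that one label per vertex is enough, namely its distance from the source.
Carried over to edge blocking, this gives an exponential term of about $H^w$.
It is the best exact approach that we know of for these parameters, so we use
it as our baseline. The question is then how many labels a vertex really needs.

Our main result is that \emph{the lengths of half paths are enough}. Our
algorithm \textsc{TDHalf} measures the first half of an attack path from the
entry vertex and the second half backward from \DA. Most true distances are then
not available as labels, so we round in the defender's favour and solve a
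relaxation. We prove that the relaxation still catches every dangerous path that
the attacker would actually choose. The number of labels is at most
\begin{equation}\label{eq:h}
h(l,k)=\binom{\lfloor l/2\rfloor+k}{k}+\binom{\lceil l/2\rceil-1+k}{k}+1 .
\end{equation}
The graph may contain cycles and arbitrarily long paths, as long as best
responses have at most $l$ edges.

For fixed $l$, we have $h(l,k)=\Theta(k^{\lfloor l/2\rfloor})$. Labelling by
distance can need order $k^{l-1}$ labels, even after dropping the values that
occur only at \DA. For fixed $k$ and growing $l$, the worst-case base shrinks by
a factor tending to $2^{k-1}$. There is no gain of this kind for $k=1$. The
table shows the worst-case counts for $l=6$.

\begin{center}
\begin{tabular}{|l|r|r|r|r|}
\hline
$l=6$ & $k=2$ & $k=3$ & $k=5$ & $k=10$\\
\hline
$H=\binom{l+k}{k}+1$ & 29 & 85 & 463 & 8009\\
\hline
Distance labels, $\binom{l-1+k}{k}+1$ & 22 & 57 & 253 & 3004\\
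\hline
\textsc{TDHalf}, $h(l,k)$ & 17 & 31 & 78 & 353\\
\hline
\end{tabular}
\end{center}

On acyclic graphs where the bound $H$ applies to all paths, the same method
needs only $\lfloor H/2\rfloor+1$ labels, whatever the failure rates are. On
general graphs it can also be run with $H-1$ labels, which is essentially
Kolman's base.

Our second result gives matching lower bounds under SETH. For fixed $l\ge4$, the
base $h(l,k)$ is asymptotically optimal as $k\to\infty$, including its leading
constant. The bases $H-1$ and $\lfloor H/2\rfloor+1$ are exactly optimal for
every $H\ge4$. All our results are worst-case bounds for pure strategies. We do
not treat mixed strategies and we report no experiments.

\section{Related Research}

Guo et al.~\cite{Guo22} gave a tree decomposition based algorithm for acyclic AD
graphs under a different objective. The model studied here is that
of~\cite{Guo23}. Zhang et al.~\cite{Zhang23} developed a double oracle method
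for hardening large AD graphs in practice.

The length-bounded cut problem asks for the fewest edges that meet all
source-to-sink paths with at most $L$ edges. Dvo\v{r}\'ak and Knop~\cite{DK18}
solved it in time $L^{O(w^2)}n$. Kolman~\cite{Kolman18} wrote it as a constraint
satisfaction problem with $L+O(1)$ values per vertex and applied Freuder's
dynamic program~\cite{Freuder90}. Bentert, Heeger and Knop~\cite{BHK19} excluded
running time $f(w)n^{o(w)}$ under the Exponential Time Hypothesis when $L$ is
part of the input. Their bound concerns the exponent and does not determine the
base. More recently, Etgar, Gilbert and Tucker-Foltz~\cite{EGT26} solved
length-bounded multicut with an exponent quadratic in the tree width of an
augmented graph. Gima~\cite{Gima26} proved that length-bounded cut is
fixed-parameter tractable in $w$ together with the excess of $L$ over the
original distance.

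Our algorithm draws on several known ideas. Vertex labels and the dynamic
program over them come from~\cite{Kolman18,Freuder90}. Splitting a sum into two
halves is the meet-in-the-middle idea of Horowitz and Sahni~\cite{HS74}. Solving
an optimistically rounded model and refining it on demand is the principle of
dynamic discretization discovery~\cite{BHMS17}. Generating best responses one at
a time is standard in interdiction~\cite{IW02,Zhang23}. Our contribution is the
two-sided choice of labels and the proof that it keeps the relaxation exact.

Our lower bounds start from the colouring bound of Lokshtanov, Marx and
Saurabh~\cite{LMS18}. Our use of vertex costs and implications is in the spirit
of Esmer et al.~\cite{EFMR22}, who obtained tight bounds for multiway cut and
other edge deletion problems.

\section{Formal Model Description}

The attack graph $G=(V,E)$ is directed and has $n$ vertices and $m$ edges.
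Parallel edges are allowed. We are given a set of entry vertices, a target \DA\
that is not an entry vertex but is reachable from one, a set $E_b\subseteq E$ of
blockable edges, and a budget $b$. Edge $e$ has failure rate $f(e)\in[0,1)$ and
\emph{length} $\len(e)=-\ln(1-f(e))$. A path $P$ thus succeeds with probability
$\exp(-\len(P))$.

A \emph{defense} is a set $F\subseteq E_b$ with $|F|\le b$. Let $d_F(v)$ be the
distance from the entry vertices to $v$ in $G-F$. The \emph{value} of $F$ is
$d_F(\DA)$, which may be infinite. Pure strategy blocking asks for a defense of
maximum value. A \emph{best response} to $F$ is a simple path in $G-F$ from an
entry vertex to \DA\ of length $d_F(\DA)$. An \emph{attack path} is a best
response to some defense. We use the following parameters.

\begin{itemize}
\item $w\ge1$ is the width of a given tree decomposition of the underlying
undirected graph. We take it to be nice, with $O(wn)$ nodes and with empty root
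and leaf bags~\cite{Cygan15}.
\item $k$ bounds the number of distinct failure rates, and $l$ bounds the number
of edges of an attack path.
\item $H\ge3$ is an integer such that the subpaths of attack paths, including
those with no edges, have at most $H-1$ distinct lengths. The remaining value
stands for ``no path'', as in~\cite{Guo23}. The assumption made there implies
ours.
\item $K$ is the number of distinct lengths among those subpaths that have at
most $\lfloor l/2\rfloor$ edges.
\end{itemize}

We count an addition, subtraction or comparison of lengths as one operation.
Every length that we use is a signed sum of $O(n)$ edge lengths. For rational
failure rates, each operation can therefore be done exactly in polynomial time,
by working with products and quotients of probabilities.

We begin with the limits on what can be achieved. A class of instances
\emph{admits base} $\beta$ if pure strategy blocking can be solved on it in time
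$\beta^w(n+m)^{O(1)}$. The polynomial may depend on the class.

\begin{theorem}\label{thm:lower}
Assume SETH.
\begin{enumerate}
\item Fix $l\ge4$. If the instances with parameters $l$ and $k$ admit base
$\beta$, then $\beta\ge(1-o(1))\,h(l,k)$, where $o(1)\to0$ as $k\to\infty$.
\item If the instances with parameters $l$ and $k$ admit base $\beta$ and
$\lfloor l/(2k)\rfloor^k\ge3$, then $\beta\ge\lfloor l/(2k)\rfloor^k$.
\item Fix $H\ge4$. If the acyclic instances whose paths have at most $H-1$
distinct lengths admit base $\beta$, then $\beta\ge\lfloor H/2\rfloor+1$.
\item Fix $H\ge4$. If the instances whose simple paths have at most $H-1$
distinct lengths admit base $\beta$, then $\beta\ge H-1$.
\end{enumerate}
\end{theorem}

Part 2 shows that for fixed $k$ and large $l$, the base $h(l,k)=\Theta(l^k)$ is
optimal up to a factor that depends only on $k$. The appendix contains the
proof of the theorem.

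\section{Half Path based Dynamic Program for Pure Strategy Blocking}

We first fix a finite target $T\ge0$ and ask whether some defense has value
greater than $T$. We then explain how the target and the labels are found.

\subsection{A relaxation based on rounding up}

Give each vertex $v$ a finite list $\Theta_v\subseteq[0,T]$. For
$x\in[0,\infty]$, let $\lceil x\rceil_v$ be the least element of
$\Theta_v\cup\{\infty\}$ that is at least $x$. This map is nondecreasing.

\begin{definition}[Labelling]
A \emph{labelling} assigns $\lambda(v)\in\Theta_v\cup\{\infty\}$ to each vertex,
with $\lambda(s)=\lceil0\rceil_s$ for every entry vertex $s$ and
$\lambda(\DA)=\infty$. It \emph{violates} an edge $e=(u,v)$ if
\[\lambda(v)>\lceil\lambda(u)+\len(e)\rceil_v .\]
Its \emph{cost} is infinite if it violates an unblockable edge. Otherwise its
cost is the number of violated edges.
\end{definition}

Rounding up makes the attacker look further away than they are. Hence no good
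defense is lost, however short the lists may be.

\begin{lemma}\label{lm:relax}
If some defense has value greater than $T$, then some labelling has cost at most
$b$.
\end{lemma}

\begin{proof}
Let $F$ be such a defense and put $\lambda(v)=\lceil d_F(v)\rceil_v$. Entry
vertices have distance $0$, and $d_F(\DA)>T$ gives $\lambda(\DA)=\infty$. For
$e=(u,v)\notin F$ we have $d_F(v)\le d_F(u)+\len(e)\le\lambda(u)+\len(e)$.
Rounding both ends at $v$ shows that $e$ is not violated.
\end{proof}

The converse may fail, because a short path can be rounded up beyond $T$. The
next condition prevents this for one path at a time.

\begin{definition}[Covered path]
Let $P=(v_0,\ldots,v_r)$ be a path from an entry vertex to \DA\ with
$\len(P)\le T$. Let $\alpha_i$ be the length of its prefix ending at $v_i$, and
let $\sigma_i=\len(P)-\alpha_i$ be the length of the remaining suffix. The lists
\emph{cover} $P$ if there is $j\in\{-1,0,\ldots,r\}$ such that
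\[\alpha_i\in\Theta_{v_i}\ \text{ for all } i\le j,\qquad
T-\sigma_i\in\Theta_{v_i}\ \text{ for all } i>j .\]
\end{definition}

\begin{lemma}\label{lm:cover}
Every labelling violates an edge of every covered path.
\end{lemma}

\begin{proof}
Put $\theta_i=\alpha_i$ for $i\le j$, and
$\theta_i=T-\sigma_i=\alpha_i+(T-\len(P))$ for $i>j$. Then
$\theta_i\in\Theta_{v_i}$. Let $e_i$ be the edge of $P$ from $v_i$ to $v_{i+1}$.
Since $T-\len(P)\ge0$, we have $\theta_i+\len(e_i)\le\theta_{i+1}$ for all
$0\le i<r$, including $i=j$.

Suppose that $\lambda$ violates no $e_i$. We have
$\lambda(v_0)=\lceil0\rceil_{v_0}\le\theta_0$. If $\lambda(v_i)\le\theta_i$, then
\[\lambda(v_{i+1})\le\lceil\theta_i+\len(e_i)\rceil_{v_{i+1}}\le\theta_{i+1}.\]
By induction $\lambda(\DA)\le\theta_r\le T$, which contradicts
$\lambda(\DA)=\infty$.
\end{proof}

\emph{Only attack paths need to be covered.} The edges violated by a labelling
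of cost at most $b$ form a defense. A best response to that defense is an attack
path and contains no violated edge. So if all attack paths of length at most $T$
are covered, then this defense has value greater than $T$. This is why cycles
and long unused paths do not enlarge the lists.

\subsection{Finding a cheapest labelling}

Suppose that every list has at most $h-1$ elements, so that a vertex has at most
$h$ labels. Assign each edge to the forget node of whichever endpoint is
forgotten first, as in~\cite[Lemma~1]{Guo23}. Both endpoints lie in the bag of
that node's child. For a node $X$ and a labelling $\lambda$ of its bag, let
$DP(X,\lambda)$ be the least cost of the edges assigned to the subtree of $X$,
over all extensions of $\lambda$ to the vertices forgotten in that subtree.
Entry vertices and \DA\ only ever receive their prescribed labels.

\medskip
\noindent\textbf{Base cases:} A leaf has a single entry, which is $0$.

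\noindent\textbf{Original problem:} The single entry at the root is the minimum
cost of a labelling.

\noindent\textbf{Introduce node:} Copy the child's entry for the restriction of
$\lambda$.

\noindent\textbf{Forget node:} For each label of the forgotten vertex, add the
cost of the edges assigned to $X$ to the child's entry. Take the minimum.

\noindent\textbf{Join node:} Add the two children's entries for $\lambda$. The
two subtrees share no forgotten vertex and no assigned edge, so their extensions
are independent.

\medskip
There are $O(wn)$ tables. Each has at most $h^{w+1}$ entries, and an entry is
addressed in $O(w)$ time. The violation rule of an edge is tabulated with
$O(h^2)$ operations and is used at one node. A cheapest labelling is therefore
found, by backtracking, with
\begin{equation}\label{eq:dp}
O\bigl(h^{w+1}(w^2n+m)\bigr)
\end{equation}
operations.

\subsection{Discovering the labels}

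We do not know the attack paths in advance, so \textsc{TDHalf} learns their
lengths from best responses.

\begin{enumerate}
\item If some defense disconnects \DA\ from all entry vertices, return it.
\item Set $F^*=\emptyset$. Find a best response $P$ to $F^*$, set $T=\len(P)$,
and \emph{record} $P$.
\item Build the lists for the current $T$ and find a cheapest labelling. If its
cost exceeds $b$, return $F^*$.
\item Let $F$ be the set of violated edges, and find a best response $P$ to $F$.
If $\len(P)>T$, set $F^*=F$ and $T=\len(P)$. In either case, record $P$ and go
to Step 3.
\end{enumerate}

We consider three rules for recording paths and building lists. The sets $A$ and
$B$ start empty.

\medskip
\noindent\textbf{Half rule:} To record a path with $r$ edges, add $\alpha_i$ to
$A$ for $i\le\lfloor r/2\rfloor$, and add $\sigma_i$ to $B$ for
$i>\lfloor r/2\rfloor$. Every vertex uses the list $A\cup(T-B)$, where
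$T-B=\{T-x:x\in B\}$.

\medskip
\noindent\textbf{Acyclic rule:} First delete the vertices that lie on no path
from an entry vertex to \DA. Let $A_v$ be the set of lengths of paths from entry
vertices to $v$, and let $B_v$ be the set of lengths of paths from $v$ to \DA.
Call $v$ \emph{early} if $|A_v|\le\lfloor H/2\rfloor$. An early vertex uses the
list $A_v\cap[0,T]$. Any other vertex uses $(T-B_v)\cap[0,T]$. Recording does
nothing.

\medskip
\noindent\textbf{Prefix rule:} To record a path, add all its prefix lengths to
$A$. Every vertex uses the list $A$. As soon as $|A|=H-1$, return $F^*$.

\begin{theorem}\label{thm:main}
\textsc{TDHalf} returns an optimal defense after $O(Hh^{w+1}(w^2n+m))$
operations, where
\begin{enumerate}
\item $h=\min\{2K+1,\,h(l,k)\}$ under the half rule, which needs no knowledge of
$H$, $K$ or $l$;
\item $h=\lfloor H/2\rfloor+1$ under the acyclic rule, provided that $G$ is
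acyclic, $H$ is given, and all paths of $G$ together have at most $H-1$ distinct
lengths;
\item $h=H-1$ under the prefix rule, provided that $H$ is given.
\end{enumerate}
\end{theorem}

The proof is in the appendix. Without parallel edges we have $m=O(wn)$. The
theorem then replaces the factor $H^{2w^2}b^2$ in the bound for \textsc{TDCycle}
by $Hh^{w+1}$.

\section*{Appendix}

\subsection*{Proof of Theorem~\ref{thm:lower}}

We use the following result of Lokshtanov, Marx and Saurabh~\cite{LMS18}; see
also \cite[Chapter~14]{Cygan15}. \emph{Under SETH, for every $q\ge3$ and
$\epsilon>0$, the $q$-colourability of an $N$-vertex graph, given with a tree
decomposition of width $w_0$, cannot be decided in time
$(q-\epsilon)^{w_0}N^{O(1)}$.}

All lengths below are nonnegative integers in units of $\ln2$, so length $i$
means failure rate $1-2^{-i}$. We write $[\cdot]$ for the indicator of a
condition.

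\paragraph{Templates and gadgets.}
A \emph{template} specifies integers $0\le a_1<\cdots<a_p\le T$, a set of
colours $C\subseteq\{1,\ldots,p+1\}$ with $|C|\ge3$, and a length $\mu_c$ for
each $c\in C$. It also specifies how each path in the gadgets below is split
into one or more edges of nonnegative length. Put $a_{p+1}=\infty$.

An instance consists of \DA, some \emph{main vertices}, and gadgets of three
kinds. Gadgets share no edges, and they share no vertices other than main
vertices and \DA. A \emph{blockable path} has exactly one blockable edge, and an
\emph{unblockable path} has none.

\begin{itemize}
\item An \emph{in-path} $(u,i)$, for $1\le i\le p$, is a blockable path of
length $a_i$ from a new entry vertex to the main vertex $u$.
\item An \emph{out-path} $(u,i)$, for $1\le i\le p$, is a blockable path of
length $T-a_i$ from $u$ to \DA.
\item A \emph{link} $(u,v,c)$, for distinct main vertices $u,v$ and $c\in C$,
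has a new vertex $g$ and blockable edges $u\to g$ and $v\to g$ of length
$\mu_c$. It has a blockable path from $g$ to \DA\ of length
$T-a_{\min\{c,p\}}-\mu_c$. If $2\le c\le p$, it also has an unblockable path from
$g$ to \DA\ of length $T-a_{c-1}-\mu_c$.
\end{itemize}

Such an instance is acyclic. Every path from an entry vertex to \DA\ is an
in-path followed either by an out-path or by a route through one link.

\begin{lemma}\label{lm:template}
Fix a template. Given a graph $Q$ with a tree decomposition of width $w_0$, one
can build in polynomial time an instance of the above form, with a tree
decomposition of width $w_0+O(1)$, that has a defense of value greater than $T$
if and only if $Q$ is $|C|$-colourable.
\end{lemma}

\begin{proof}
After any blocking, the distance of a main vertex $u$ equals $a_{x_u}$ for some
\emph{level} $x_u\in\{1,\ldots,p+1\}$. Given the levels, we count the blocks
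that each gadget needs if no path of length at most $T$ is to reach \DA.

The in-path $(u,i)$ needs $[x_u>i]$ blocks, and the out-path $(u,i)$ needs
$[x_u\le i]$. Consider a link $(u,v,c)$ with $c\le p$. If $x_u<c$, the
unblockable path forces us to block $u\to g$. If $x_u=c$, only the route through
the blockable path has total length at most $T$. If $x_u>c$, no route from $u$
does. The same holds for $v$. Beyond the forced edges, one more block is needed
exactly when $u$ or $v$ has level $c$, and blocking the blockable path then
suffices. So the link needs
\[[x_u<c]+[x_v<c]+[x_u=c\text{ or }x_v=c]
=[x_u\le c]+[x_v\le c]-[x_u=c][x_v=c]\]
blocks. A link with $c=p+1$ needs one block unless both levels are $p+1$, that
is, $1-[x_u=c][x_v=c]$ blocks.

Let $\Phi(x)$ be the sum of these counts over all gadgets. A set of blocked
edges that leaves distance greater than $T$ has size at least $\Phi(x)$ for its
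own levels $x$, because gadgets share no edges. Conversely, take any vector $x$
and make the $\Phi(x)$ blocks described above. Each main vertex $u$ then has
distance at least $a_{x_u}$, so every surviving path from an entry vertex to
\DA\ is longer than $T$. The minimum number of blocks is therefore
$\min_x\Phi(x)$.

Every integer-valued function $\varphi$ of one level satisfies
\[\varphi(x_u)=\varphi(1)+\sum_{i=1}^p(\varphi(i+1)-\varphi(i))[x_u>i].\]
Also, $-[x_u>i]=[x_u\le i]-1$. So copies of in-paths and out-paths contribute
$\varphi(x_u)$ to $\Phi$, up to a known additive constant. With one link in
addition, we obtain $[x_u=c]-[x_u=c][x_v=c]$ up to a known constant, for any
$c\in C$. We can thus impose constraints of the forms
\[x_u\in C'\quad(\emptyset\ne C'\subseteq C)
\qquad\text{and}\qquad x_u=c\Rightarrow x_v=c\quad(c\in C).\]
Each constraint contributes a known nonnegative integer to $\Phi$ when it holds,
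and one more when it fails. We let $b$ be the sum of these integers. A defense
of value greater than $T$ then exists exactly when all constraints can hold
together.

Create a main vertex for each vertex $u$ of $Q$, with the constraint $x_u\in C$.
For each edge $uv$ of $Q$ and each $c\in C$, choose distinct
$c',c''\in C\setminus\{c\}$. Create new main vertices $y,z,y'$ with the
constraints
\begin{gather*}
x_u=c\Rightarrow x_y=c,\qquad x_v=c\Rightarrow x_{y'}=c,\\
x_z\in\{c',c''\},\qquad x_z=c'\Rightarrow x_y=c',\qquad
x_z=c''\Rightarrow x_{y'}=c''.
\end{gather*}
If $x_u=x_v=c$, then $x_y=x_{y'}=c$ and no value of $x_z$ works. If $x_u\ne c$,
then $(x_y,x_z,x_{y'})=(c',c',c)$ works. If $x_v\ne c$, then $(c,c'',c'')$ works.
So the constraints are satisfiable exactly when $Q$ has a proper colouring by
$C$.

For each vertex or edge of $Q$ we created $O(1)$ new vertices. They are adjacent
only to each other, to \DA, and to that vertex or the ends of that edge. Add
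\DA\ to every bag of the decomposition of $Q$. Then place each such group,
together with its neighbours, in a new bag attached to a bag that contains those
neighbours. The width is $w_0+O(1)$.
\end{proof}

If a class contains the instances built from a template and admits base $\beta$,
then $|C|$-colourability is decided in time $\beta^{w_0}N^{O(1)}$. Under SETH
this gives $\beta\ge|C|$. It remains to choose the templates.

\paragraph{Part 1.}
Let $j=\lfloor l/2\rfloor\ge2$ and $r=\lfloor(k-1)/2\rfloor$, with $k$ large
enough that $r\ge j$. Put $M=(l+2)3^r$ and $T=lM$. We use the $2r+1\le k$ edge
lengths $M$ and $M\pm3^i$ for $1\le i\le r$.

Let $Z$ be the set of sums $\pm3^{i_1}\pm\cdots\pm3^{i_j}$ with
$r\ge i_1>\cdots>i_j\ge1$. Balanced ternary representations are unique, so
$|Z|=2^j\binom rj$. Call $\pm3^{i_1}$ the \emph{leading term} of such a sum $z$.
Then $z$ has the sign of its leading term, and $3^{i_1}/2<|z|<3^{i_1+1}/2$. In
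particular, $|z|<M/2$. Let $a_1<\cdots<a_p$ be the numbers
\[tM+z,\qquad t\in\{j,\,l-j\},\quad z\in Z.\]
Thus $p=\gamma\,2^j\binom rj$, where $\gamma=1$ for even $l$ and $\gamma=2$ for
odd $l$.

The in-path of length $tM+z$ has an edge of length $M+\zeta$ for each signed
term $\zeta$ of $z$, and $t-j$ edges of length $M$. The out-path of length
$(l-t)M-z$ has an edge of length $M-\zeta$ for each term, and $l-t-j$ edges of
length $M$.

Group the $a_i$ by $t$ and by the leading term of $z$. There are at most $4r$
groups. By the bounds on $|z|$, each group occupies consecutive positions in the
sorted order. Let $C$ consist of those $c\in\{2,\ldots,p\}$ for which $a_{c-1}$
and $a_c$ lie in the same group. For such a $c$, with common leading term
$\zeta$, put $\mu_c=M-\zeta$. The two paths of a link are obtained from the
out-paths for $a_{c-1}$ and $a_c$ by omitting the edge of length $\mu_c$. Each
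retains at least $j-1\ge1$ edges. As $j\ge2$ is fixed,
\[|C|\ge p-4r=(\gamma-o(1))\,k^j/j! ,\]
so for large $k$ this is a valid template. By~\eqref{eq:h}, we also have
$h(l,k)=(\gamma+o(1))\,k^j/j!$.

To keep attack paths short, add an unblockable path from a new entry vertex to
\DA, with $l-1$ edges of length $M$ and one of length $M+3$. Its length is
$T+3$, so it does not affect whether a defense has value greater than $T$, and
the width remains $w_0+O(1)$. A path with more than $l$ edges has length at
least $(l+1)(M-3^r)=T+3^r>T+3$. It is therefore never a best response.

\paragraph{Part 2.}
Let $D=\lfloor l/(2k)\rfloor\ge2$ and $p=D^k-1$. Put $a_i=i$, $T=p+2$,
$C=\{1,\ldots,p+1\}$ and $\mu_c=1$. Use the edge lengths $1,D,\ldots,D^{k-1}$.
Every integer from $1$ to $p$ is a sum of at most $k(D-1)$ of these. This covers
the in-paths and the paths leaving a link vertex. An out-path needs one further
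edge of length $1$. Every path thus has at most $2k(D-1)+1\le l$ edges, and
$|C|=D^k$.

\paragraph{Part 3.}
For $q\ge3$, put $T=q-2$ and let $a_1,\ldots,a_{q-1}$ be $0,1,\ldots,T$. Take
$C=\{1,\ldots,q\}$ and $\mu_c=0$, and make each gadget path a single edge. All
path lengths lie in $\{0,\ldots,2T\}$, which has $2q-3$ elements. For
$q=\lfloor H/2\rfloor+1$, this is at most $H-1$.

\paragraph{Part 4.}
Take the instance of Part 3 with $q=H-1$, so that $T=H-3$. Add a \emph{spine}
$s_0\to s_1\to\cdots\to s_{T+1}=\DA$ of unblockable edges of length $1$. Replace
each in-path of length $i$ by an edge of length $0$ that starts at $s_i$.
Redirect each old edge of length $T-i'$ that ends at \DA\ to end at $s_{i'+1}$,
and give it length $0$. These edges keep their blockability. Delete the old
entry vertices and make $s_0$ the only entry vertex.

An old path from an entry vertex to \DA, of length $i+(T-i')$, becomes a
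\emph{detour} of length $0$ from $s_i$ to $s_{i'+1}$. Every excursion off the
spine arises in this way. The old path has length at most $T$ exactly when
$i\le i'$, that is, when its detour moves forward along the spine.

If a forward detour survives the blocking, then together with the spine it gives
a path from $s_0$ to \DA\ of length $i+T-i'\le T$. If none survives, then a path
can advance along the spine only by spine edges, so reaching \DA\ takes length
at least $T+1$. The new instance is therefore equivalent to the old one.

Only the $T+1$ spine edges have nonzero length. Hence every simple path has
length in $\{0,\ldots,T+1\}$, which has $H-1$ elements. Adding the spine to every
bag keeps the width at $w_0+O(1)$. So $\beta\ge q=H-1$. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}

\paragraph{Subroutines.}
For Step 1, temporarily set all lengths to $0$, and take $T=0$ and
$\Theta_v=\{0\}$. Every path from an entry vertex to \DA\ is then covered. By
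Lemmas~\ref{lm:relax} and~\ref{lm:cover}, a disconnecting defense exists exactly
when the cheapest labelling has cost at most $b$, and the violated edges then
form one. This uses $2\le h$ labels.

A best response to $F$ is found with $O(w^3n+m)$ operations by standard vertex
elimination. Add a source with edges of length $0$ to the entry vertices.
Eliminate the vertices of $G-F$ in the order in which they are forgotten, each
time inserting shortcuts among the at most $w+1$ remaining neighbours. Restoring
the vertices in reverse order gives all distances $d_F(v)$. A breadth-first
search from the entry vertices, over the edges $e=(u,v)\notin F$ with
$d_F(v)=d_F(u)+\len(e)<\infty$, then gives a simple shortest path. Since $h\ge2$,
this cost is within~\eqref{eq:dp}.

\paragraph{Correctness.}
If Step 1 returns, its defense is optimal. Otherwise every defense has a best
response, so the later steps are well defined. Throughout, $T$ is the value of
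$F^*$, and hence the length of an attack path. It never decreases. Every recorded
path is an attack path of length at most $T$. So $A,B\subseteq[0,T]$, and all
lists lie in $[0,T]$.

If Step 3 returns, then $F^*$ is optimal by Lemma~\ref{lm:relax}. If the prefix
rule returns because $|A|=H-1$, then $A$ contains the length of every subpath of
every attack path. All attack paths then have length at most $T$, and again
$F^*$ is optimal.

\paragraph{Progress.}
The path $P$ of Step 4 contains no violated edge. By Lemma~\ref{lm:cover}, either
$\len(P)>T$ or the current lists do not cover $P$. The first case raises $T$ to
the length of another attack path, so it occurs fewer than $H$ times. For each
rule, we now bound the list sizes and the number of occurrences of the second
case.

\paragraph{Half rule.}
Suppose that $\len(P)\le T$, that $P$ has $r$ edges, and that recording $P$ adds
nothing to $A$ or $B$. Then $P$ was already covered with $j=\lfloor r/2\rfloor$.
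So the second case always enlarges $A$ or $B$.

Each element of $A$ is the length of a subpath of an attack path with at most
$\lfloor l/2\rfloor$ edges. For $B$, the bound is
$\lceil l/2\rceil-1\le\lfloor l/2\rfloor$ edges. Hence $|A|,|B|\le K\le H-1$, and
the second case occurs fewer than $2H$ times. Sums of at most $t$ terms, drawn
from $k$ lengths, take at most $\binom{t+k}{k}$ values. The number of labels is
therefore at most $|A|+|B|+1\le\min\{2K+1,h(l,k)\}$.

\paragraph{Acyclic rule.}
The sets $A_v$ and $B_v$ are nonempty and have at most $H-1$ elements each. They
are computed with $O(Hm)$ operations by merging sorted lists along a topological
order. In an acyclic graph, a path to $v$ followed by a path from $v$ is again a
path. So the sumset $A_v+B_v$ has at most $H-1$ elements. It contains the two
sets $A_v+\min B_v$ and $\max A_v+B_v$, which share exactly one element.
Therefore $|A_v|+|B_v|\le H$. If $v$ is not early, then
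\[|B_v|\le H-\lfloor H/2\rfloor-1\le\lfloor H/2\rfloor .\]
So every vertex has at most $\lfloor H/2\rfloor+1$ labels.

For an edge $e=(u,v)$ we have $A_u+\len(e)\subseteq A_v$, and so
$|A_u|\le|A_v|$. The early vertices of any path thus form a prefix of it, which
may be empty. Let $j$ be the last early index, or $-1$ if there is none. This
choice shows that every path from an entry vertex to \DA\ of length at most $T$
is covered. The second case never occurs.

\paragraph{Prefix rule.}
If $\len(P)\le T$ and recording $P$ adds nothing, then $P$ was covered with $j$
equal to its last index. So the second case enlarges $A$ and occurs fewer than
$H$ times. Step 3 is only executed when $|A|\le H-2$, so there are at most $H-1$
labels.

\medskip
Under each rule there are $O(H)$ rounds, and each round costs at
most~\eqref{eq:dp}. The total is $O(Hh^{w+1}(w^2n+m))$ operations. \qed

\end{document}
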